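\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{inftheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\title{Constant Step-size Methods in Variational Inequalities:\\
A Short Proof of Ergodicity and Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Extragradient (SEG) and Stochastic Gradient Descent Ascent (SGDA) are standard solvers for variational inequalities. Vlatakis-Gkaragkounis, Giannou, Chen and Xie showed that, on weakly quasi-strongly monotone problems, their constant step-size iterates converge geometrically to a unique invariant distribution and obey a Law of Large Numbers and a Central Limit Theorem. We give a short proof from first principles, for the same step-sizes, noise and test functions. Geometric ergodicity follows from one inequality, obtained by asking which sign a test function takes on at least half of a ball. The Central Limit Theorem follows from one Taylor expansion. We use no small sets, coupling or regeneration, and quote no ergodic theorem or martingale limit theorem. We also show that strong aperiodicity, an intermediate claim of the original analysis, can fail under its noise assumption, and we give a condition that restores it.
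\end{abstract}

\section{Introduction}

Variational inequalities give a common language to loss minimization, saddle-point problems and games. In learning applications the operator is seen only through a noisy oracle, and the usual solvers are SGDA and SEG, often run with a constant step-size. Their iterates then keep fluctuating, so the natural object of study is their distribution.

Vlatakis-Gkaragkounis, Giannou, Chen and Xie \cite{VGCX} described this distribution for a class of non-monotone operators. Their main result says that the iterates form a geometrically ergodic Markov chain whose averages satisfy a Law of Large Numbers (LLN) and a Central Limit Theorem (CLT). Their proof checks a drift and a minorization condition, then calls on five theorems from Chapters 9--17 of Meyn and Tweedie \cite{MT}. In this paper we prove the result in a few pages, including everything that replaces those theorems.

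\paragraph{Our contributions.}
\begin{itemize}
\item We prove Theorems 2--4 of \cite{VGCX}, the formal version of its main result, in full. Irreducibility, aperiodicity and positive Harris recurrence come out as a corollary. Beyond basic measure theory and the Markov property, the only result we use is L\'evy's continuity theorem.
\item Our argument for geometric ergodicity works on any state space. It proves Harris' theorem in the form of Hairer and Mattingly \cite[Theorem 1.2]{HM}, with the same threshold on the level set.
\item The informal summary in \cite{VGCX} also asserts \emph{strong} aperiodicity. This clause is false in the stated generality. We give a counterexample, and prove the clause when the noise density is locally bounded below. Theorems 2--4 need no such extra hypothesis.
\end{itemize}

\paragraph{Our challenges.}
The operator may be non-monotone and, for SGDA, discontinuous. The noise has only two moments. Thus we have neither pathwise contraction nor the Feller property. The shortest route we can assemble from the literature has three parts: a weighted-norm proof of Harris' theorem \cite{HM,CM}; Birkhoff's theorem; and the martingale CLT, reached through the Poisson equation \cite{GL,RR} and then transferred to non-stationary starts. A simpler proof has to shorten these parts themselves.

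\paragraph{Our techniques.}
We follow one function at a time, instead of comparing two starting points or two distributions. Let $P$ be the transition operator. For a suitable weight $W$ and constants $c>0$, $\rho<1$, we show that
\[
|f|\le W\quad\Longrightarrow\quad Pf=\pm c+\rho f_1\ \text{ with }\ |f_1|\le W .
\]
Iterating exhibits $\lim_t P^tf$ as a series $\sum_j\pm c\rho^j$, which gives the limit and the rate at once. This estimate covers functions of quadratic growth, so it solves a second Poisson equation, for the variance. With both solutions in hand, the characteristic function of a partial sum can be computed almost as for independent summands.

\subsection{Related work}

\paragraph{Constant step-size methods.}
Dieuleveut, Durmus and Bach \cite{DDB} analyzed strongly convex SGD as a Markov chain. Yu, Balasubramanian, Volgushev and Erdogdu \cite{YBVE} proved ergodicity and a CLT for dissipative objectives, and \cite{VGCX} adapts their noise condition. Random reshuffling is treated in \cite{EVV}. Our drift estimate for SEG is a compact form of the usual extragradient computation, which goes back to Korpelevich \cite{Kor}.

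\paragraph{Proofs of Harris' theorem.}
The closest work is that of Hairer and Mattingly \cite{HM}, from whom we take the idea of tuning the constant term of the weight. They define a metric on the state space, identify its Lipschitz seminorm with a weighted norm modulo constants, and prove contraction by a case analysis on pairs of points. Ca\~nizo and Mischler \cite{CM} transfer the minorization condition to signed measures. They then either contract a combined norm or bound the eigenvalues of a $2\times2$ recursion for two norms. These are the simplest proofs we know. Ours needs neither the identification of norms nor the transfer lemma, and its contraction step is the single inequality \eqref{eq:step}.

Asking which sign prevails on half of a ball is De Giorgi's device for reducing oscillation in elliptic equations \cite{DG}. Zhao and Zhao \cite{ZZ} recently combined a drift condition with local oscillation decay, derived from Harnack inequalities, for nonlinear semigroups. Attali \cite{Att} treats discontinuous recursions by verifying the hypotheses of \cite{HM}. Forr\'e \cite{For} proves convergence without small sets or couplings, but assumes that an invariant distribution exists and obtains no rate.

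\paragraph{Limit theorems.}
Our CLT uses the Fourier kernel of Nagaev \cite{Nag}. In place of spectral perturbation theory we write down an approximate eigenfunction, in the manner of the perturbed test functions of Papanicolaou, Stroock and Varadhan \cite{PSV}. We claim no novelty for the LLN argument. It combines a standard zero--one law with the short proof of Birkhoff's theorem in \cite[Section 4.1]{KH}, which builds on Garsia's idea \cite{Gar}.

\section{Problem setup}

\subsection{Variational inequalities}

Given a Borel map $V:\R^d\to\R^d$, the unconstrained variational inequality asks for a zero of $V$. Minimization corresponds to $V=\nabla f$, and a min-max problem to $V=(\nabla_1f,-\nabla_2f)$. We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin, $\vol$ for Lebesgue measure, and $\pi(f)=\int f\,d\pi$. Test functions and sets are Borel.

\subsection{Assumptions}

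The assumptions and theorems are numbered as in \cite{VGCX}.

\begin{assumption}\label{as:sol}
There is a point $x^*$ with $V(x^*)=0$ and $\norm{x^*}\le R$.
\end{assumption}

\begin{assumption}\label{as:mon}
For some $\mu>0$ and $\lambda\ge0$, we have $\inner{V(x)}{x-x^*}\ge\mu\norm{x-x^*}^2-\lambda$ for all $x$.
\end{assumption}

\begin{assumption}\label{as:growth}
For SGDA, $\norm{V(x)}\le L(1+\norm{x})$ for all $x$. For SEG, $V$ is $\ell$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:noise}
An oracle call at $x$ returns $V(x)+U(x)$, where $U$ is a jointly measurable random field with $\E U(x)=0$ and $\E\norm{U(x)}^2\le\sigma^2$ for all $x$, and $\sigma>0$. Each call uses a fresh copy of $U$, independent of the past.
\end{assumption}

\section{Algorithms}\label{sec:alg}

The two methods are
\begin{gather}
x_{t+1}=x_t-\gamma\big(V(x_t)+U_t(x_t)\big),\tag{SGDA}\\
y_t=x_t-\gamma\big(V(x_t)+U_t(x_t)\big),\qquad
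x_{t+1}=x_t-\alpha\gamma\big(V(y_t)+U'_t(y_t)\big).\tag{SEG}
\end{gather}
Throughout, the step-sizes range over the intervals allowed in \cite{VGCX}:
\[
0<\gamma<\frac{\mu}{L^2}\quad\text{for SGDA},\qquad\qquad
0<\gamma<\frac1{2\mu+\sqrt3\,\ell},\quad 0<\alpha<1\quad\text{for SEG}.
\]
By Assumption~\ref{as:noise}, $(x_t)$ is a time-homogeneous Markov chain. We denote its kernel by $P$, so that $P^tf(x)=\E_xf(x_t)$. A subscript on $\E$ or $\Prob$ gives the initial point or distribution.

\subsection{Convergence up to constant factors}

The only estimate we need from optimization is the following.

\begin{theorem}\label{thm:drift}
Under Assumptions~\ref{as:sol}--\ref{as:noise}, for every $x$,
\begin{equation}\label{eq:drift}
\E_x\norm{x_1-x^*}^2\le(1-a)\norm{x-x^*}^2+aD,
\end{equation}
where $a\in(0,1]$ and $D>0$ are given by
\[
a=\frac{\gamma\mu}2,\quad D=\frac{4\lambda+2\gamma\sigma^2+6\gamma L^2(1+R)^2}{\mu}\quad\text{for SGDA},
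\qquad
a=\alpha\gamma\mu,\quad D=\frac{2\lambda+3\gamma\sigma^2}{\mu}\quad\text{for SEG}.
\]
\end{theorem}

In particular $D=O(\max(\lambda,\gamma)/\mu)$, uniformly over the allowed step-sizes.

\section{Main Results}\label{sec:main}

\begin{inftheorem}
With non-degenerate noise, the iterates of SGDA and SEG form an aperiodic, positive Harris recurrent chain. From every initial point their law converges geometrically to a unique invariant distribution, and their averages satisfy the LLN and the CLT.
\end{inftheorem}

\paragraph{Proof sketch.}
From anywhere in a ball, one step lands in any prescribed half of that ball with probability bounded below. Any function is nonpositive or nonnegative on half of the ball. Hence $P$ improves its upper bound or its lower bound there, and adding a constant shares the gain between the two bounds. Outside the ball, the drift \eqref{eq:drift} pays for that constant. This gives geometric ergodicity, from which we derive both limit theorems. Complete proofs are in Appendices~\ref{app:alg} and~\ref{app:main}.

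Non-degeneracy means the following.

\begin{assumption}\label{as:dens}
For each $x$, $U(x)$ has the law of a sum $U^a(x)+U^b(x)$ of independent vectors, and $\Prob(U^a(x)\in A)\ge\int_Ap_x(z)\,dz$ for all $A$. Here $\inf_{x\in C}p_x(z)>0$ for every bounded $C$ and every $z\in\R^d$.
\end{assumption}

Independence is not spelled out in \cite{VGCX}, whose proofs work with the case $U^b=0$. Without it the assumption would be empty, since any noise, even zero, equals $G+(U-G)$ with $G$ Gaussian. Our wording also covers the condition of \cite{YBVE}, in which the \emph{law} of $U(x)$ has a component with density $p_x$.

\subsection{Spreading \& the Sign Test}

\begin{lemma}[Spreading]\label{lem:spread}
Under Assumptions~\ref{as:growth}--\ref{as:dens}, for all $r,\varepsilon>0$ there is $\delta>0$ such that $P(x,A)\ge\delta$ whenever $x\in B_r$, $A\subseteq B_r$ and $\vol(A)\ge\varepsilon$.
\end{lemma}

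\begin{lemma}[Sign test]\label{lem:sign}
Let $P$ be a Markov kernel on any measurable space, and let $v\ge0$ be a finite measurable function with $Pv\le(1-a)v+b$, where $a\in(0,1]$ and $b>0$. Suppose there are $H>2b/a$ and $\delta>0$ such that, for every measurable $A$,
\begin{equation}\label{eq:half}
P(\cdot,A)\ge\delta\ \text{ on }\{v\le H\}\qquad\text{or}\qquad P(\cdot,A^c)\ge\delta\ \text{ on }\{v\le H\}.
\end{equation}
Then $P$ has a unique invariant distribution $\pi$, and $\pi(v)\le b/a$. Moreover, for some $\kappa<\infty$ and $\rho\in(0,1)$,
\[
|P^tf-\pi(f)|\le\kappa\rho^t(1+v)\qquad\text{for all }t\ge0\text{ and all measurable $f$ with }|f|\le1+v.
\]
\end{lemma}

A minorization $P(x,\cdot)\ge2\delta\nu$ on $\{v\le H\}$, with $\nu$ a probability measure, implies \eqref{eq:half}. Thus the lemma contains \cite[Theorem 1.2]{HM}. Up to a factor of two in $\delta$, condition \eqref{eq:half} says that the laws $P(x,\cdot)$ overlap pairwise on $\{v\le H\}$. The statement is therefore a known form of Harris' theorem (compare \cite{HMS,CM}); our contribution is its proof.

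\subsection{Invariant Measure, Law of Large Numbers \& Central Limit Theorem}

From here on, Assumptions~\ref{as:sol}--\ref{as:dens} hold and the chain is either SGDA or SEG.

\begin{theorem}\label{thm:erg}\leavevmode
\begin{enumerate}
\item The chain has a unique invariant distribution $\pi$, and $\int\norm{x-x^*}^2\,\pi(dx)\le D$.
\item There are $\kappa<\infty$ and $\rho\in(0,1)$ such that, if $k\in\{1,2\}$ and $|\phi(x)|\le L_\phi(1+\norm x)^k$ for all $x$, then
\begin{equation}\label{eq:rate}
|\E_x\phi(x_t)-\pi(\phi)|\le\kappa L_\phi\,\rho^t(1+\norm x)^k\qquad\text{for all }x\text{ and }t.
\end{equation}
In particular, the law of $x_t$ converges to $\pi$ geometrically in total variation.
\item If $\phi$ is $\ell_\phi$-Lipschitz, then $|\pi(\phi)-\phi(x^*)|\le\ell_\phi\sqrt D$.
\end{enumerate}
\end{theorem}

By Assumption~\ref{as:mon}, any other zero of $V$ lies within $\sqrt{\lambda/\mu}\le\sqrt D$ of $x^*$, so the last bound holds for it with an extra factor of two. Now write $S_T(\phi)=\sum_{t=0}^{T-1}\phi(x_t)$. Including the term $t=T$, as \cite{VGCX} does, changes neither limit below.

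\begin{theorem}[LLN]\label{thm:lln}
If $\pi(|\phi|)<\infty$, then $S_T(\phi)/T\to\pi(\phi)$ almost surely, for every initial distribution.
\end{theorem}

\begin{theorem}[CLT]\label{thm:clt}
If $|\phi(x)|\le L_\phi(1+\norm x)$ for all $x$, then the limit $s^2=\lim_{T}T^{-1}\E_\pi\big[S_T(\phi-\pi(\phi))^2\big]$ exists and is finite. For every initial distribution,
\[
T^{-1/2}S_T(\phi-\pi(\phi))\xrightarrow{\ d\ }\mathcal N(0,s^2).
\]
\end{theorem}

\subsection{Recurrence Classification}

The properties that \cite{VGCX} establishes on the way to these theorems are now consequences of them.

\begin{corollary}\label{cor:rec}
The chain is $\psi$-irreducible with $\psi=\pi$, aperiodic, and positive Harris recurrent.
\end{corollary}

A chain is \emph{strongly aperiodic} if there are a set $C$ and a measure $\nu$ with $\nu(C)>0$ and $P(x,\cdot)\ge\nu$ for all $x\in C$. This property is asserted in Lemma 1 and in the informal theorem of \cite{VGCX}.

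\begin{proposition}\label{prop:strong}
The chain is strongly aperiodic if $\inf_{x,z\in C}p_x(z)>0$ for every bounded $C$, as holds for a fixed non-degenerate Gaussian density. Under Assumptions~\ref{as:sol}--\ref{as:dens} alone, it need not be.
\end{proposition}

The obstruction is that a positive density need not be bounded away from zero on any interval. For general kernels with densities, Kendall and Montana \cite{KM} showed that one-step minorization can fail. No other result of this paper uses Proposition~\ref{prop:strong}.

\section{Concluding remarks}

The algorithms enter the proof only through Theorem~\ref{thm:drift} and Lemma~\ref{lem:spread}. Any Markov chain on $\R^d$ with these two properties satisfies Theorems~\ref{thm:erg}--\ref{thm:clt}. As in other Harris-type arguments, the rate $\rho$ depends on a local probability $\delta$, which may be very small in high dimension. We have not revisited the applications in \cite{VGCX} to duality gaps and Richardson--Romberg extrapolation, which involve further assumptions.

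\appendix

\section{Omitted Proofs of Section~\ref{sec:alg}}\label{app:alg}

In both appendices we translate coordinates so that $x^*=0$. The growth bound for SGDA becomes $\norm{V(x)}\le L(1+R+\norm x)$, and the weight $1+\norm x$ changes by at most a constant factor.

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
\emph{SGDA.} We have $\norm{V(x)}^2\le\frac32L^2\norm x^2+3L^2(1+R)^2$ and $\gamma^2L^2\le\gamma\mu$. Since the noise is centered,
\begin{align*}
\E_x\norm{x_1}^2&\le\norm x^2-2\gamma\inner{V(x)}x+\gamma^2\norm{V(x)}^2+\gamma^2\sigma^2\\
&\le(1-\tfrac12\gamma\mu)\norm x^2+2\gamma\lambda+\gamma^2\sigma^2+3\gamma^2L^2(1+R)^2 .
\end{align*}

\emph{SEG.} Write $y=y_0$ and $\xi=U_0(x)$, so that $x-y=\gamma(V(x)+\xi)$. The step-size condition gives $\sqrt3\gamma\ell<1$, and hence $2\gamma^2\ell^2\le\sqrt3\gamma\ell\le1-2\gamma\mu$. Expanding the squares, and then using Assumptions~\ref{as:mon} and~\ref{as:growth}, we get
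\begin{align*}
\norm{x-\gamma V(y)}^2
&=\norm x^2-2\gamma\inner{V(y)}y-\norm{x-y}^2+\gamma^2\norm{V(x)-V(y)+\xi}^2\\
&\le\norm x^2-2\gamma\mu\norm y^2-(1-2\gamma^2\ell^2)\norm{x-y}^2+2\gamma\lambda+2\gamma^2\norm\xi^2\\
&\le(1-\gamma\mu)\norm x^2+2\gamma\lambda+2\gamma^2\norm\xi^2 .
\end{align*}
The last line uses $2\norm y^2+2\norm{x-y}^2\ge\norm x^2$. Since $U_0'(y)$ is centered given $y$, the point $z=x-\gamma(V(y)+U_0'(y))$ satisfies $\E\norm z^2\le(1-\gamma\mu)\norm x^2+2\gamma\lambda+3\gamma^2\sigma^2$. Now $x_1=(1-\alpha)x+\alpha z$, and convexity of $\norm\cdot^2$ gives \eqref{eq:drift}.

In both cases $a\le1$, since the right side of \eqref{eq:drift} is nonnegative for all $x$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{Spreading and the Sign Test}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Say that a family of random vectors $Z(x)$ \emph{spreads} if the conclusion holds with $\Prob(Z(x)\in A)$ in place of $P(x,A)$. In each of the three steps, fix $r,\varepsilon>0$ and take $x\in B_r$ and $A\subseteq B_r$ with $\vol(A)\ge\varepsilon$.

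\emph{$U^a$ spreads.} The sets $\{z\in B_r:\inf_{x'\in B_r}p_{x'}(z)\ge1/n\}$ increase to $B_r$. So for some $n=n(r,\varepsilon)$, the $n$-th set has outer measure at least $\vol(B_r)-\varepsilon/2$. Then $p_x\ge1/n$ on $B_r$ outside a set of volume at most $\varepsilon/2$, and $\Prob(U^a(x)\in A)\ge\varepsilon/(2n)$.

\emph{$U$ spreads.} By the first step, $m=\inf_{x\in B_r}\Prob(\norm{U^a(x)}\le1)>0$. Independence and Chebyshev's inequality give
\[
m\,\Prob(\norm{U^b(x)}>r'+1)\le\Prob(\norm{U(x)}>r')\le(\sigma/r')^2 .
\]
Take $r'=\sigma\sqrt{2/m}$. With probability at least $1/2$, the set $A-U^b(x)$ then lies in $B_{r+r'+1}$, and its volume is always $\vol(A)$. Condition on $U^b(x)$ and apply the first step to this set.

\emph{$x_1$ spreads.} In both algorithms $x_1=x-\eta(V(y)+\tilde U(y))$, where $\tilde U$ is a copy of $U$ independent of $y$. Here $(\eta,y)=(\gamma,x)$ for SGDA and $(\eta,y)=(\alpha\gamma,y_0)$ for SEG. Thus $x_1\in A$ exactly when $\tilde U(y)$ lies in the set $(x-A)/\eta-V(y)$, whose volume is $\eta^{-d}\vol(A)$. The map $V$ is bounded on bounded sets, and $\Prob(\norm{U_0(x)}\le2\sigma)\ge1/2$. So with probability at least $1/2$, both $y$ and this set lie in a ball $B_{r''}$, where $r''$ does not depend on $x$, $A$ or $\varepsilon$. Condition on $y$ and apply the second step.
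\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Fix $c$ with $b<c<aH/2$, and put
\[
K=\frac{2c}\delta,\qquad W=K+v,\qquad\rho=\max\Big\{1-\frac{c-b}K,\ 1-a+\frac{2c}H\Big\}\in(0,1).
\]

\emph{One step.} Let $|f|\le W$. By \eqref{eq:half}, after replacing $f$ by $-f$ if necessary, the set $A=\{f\le0\}$ has $P(\cdot,A)\ge\delta$ on $\{v\le H\}$. Hence $KP(\cdot,A)\ge2c(1-v/H)$ everywhere. Apply $P$ to $-W\le f\le W-K\one_A$ and add $c$:
\begin{equation}\label{eq:step}
|Pf+c|\ \le\ PW-c+\frac{2c}Hv\ \le\ K-(c-b)+\Big(1-a+\frac{2c}H\Big)v\ \le\ \rho W .
\end{equation}

\emph{Iteration.} So every $f$ with $|f|\le W$ satisfies $Pf=\pm c+\rho f_1$ with $|f_1|\le W$. Repeating this with $f_1,f_2,\dots$ gives $P^tf=\sum_{j<t}\pm c\rho^j+\rho^tf_t$ with $|f_t|\le W$. If $\Lambda(f)$ denotes the sum of the infinite series, then
\begin{equation}\label{eq:series}
|P^tf-\Lambda(f)|\le\rho^t\Big(W+\frac c{1-\rho}\Big).
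\end{equation}

\emph{The limit.} Taking $f=K\one_A$ shows that $P^t(x,A)$ converges, uniformly in $A$, to a number $\pi(A)$ independent of $x$. As a uniform limit of probability measures, $\pi$ is a probability measure, and $P^tf\to\pi(f)$ pointwise for every bounded $f$. For such $f$ we get $\pi(Pf)=\lim_tP^{t+1}f=\pi(f)$, so $\pi$ is invariant. Any invariant distribution $\pi'$ has $\pi'(f)=\pi'(P^tf)\to\pi(f)$, so $\pi'=\pi$. Also $\pi(\min\{v,n\})\le\limsup_tP^tv\le b/a$ for every $n$, so $\pi(v)\le b/a$. Integrating \eqref{eq:series} against $\pi$ now gives $\Lambda(f)=\pi(f)$ whenever $|f|\le W$. Since $W$ and $1+v$ agree up to constant factors, the lemma follows.
\end{proof}

\subsection{Invariant Measure and Limit Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
We apply Lemma~\ref{lem:sign} to $v(x)=\norm x^k$. For $k=2$ the drift condition is \eqref{eq:drift}, with $b=aD$. For $k=1$ it follows from \eqref{eq:drift} and Jensen's inequality:
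\[
\E_x\norm{x_1}\le\sqrt{(1-a)\norm x^2+aD}\le(1-a/2)\norm x+\sqrt{aD}.
\]
In either case $\{v\le H\}$ is a ball, and one of $A$, $A^c$ fills at least half of it. So Lemma~\ref{lem:spread} gives \eqref{eq:half}. This proves parts 1 and 2. Part 3 follows from $|\pi(\phi)-\phi(0)|\le\ell_\phi\int\norm x\,\pi(dx)\le\ell_\phi\sqrt D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
Fix $\varepsilon>0$, and let $f=\phi-\pi(\phi)-\varepsilon$. Put $E=\{\sup_TS_T(f)=\infty\}$ and $\chi(x)=\Prob_x(E)$. It suffices to show that $\chi\equiv0$. This gives $\limsup_TS_T(\phi)/T\le\pi(\phi)+\varepsilon$ almost surely, and the same argument applies to $-\phi$.

Deleting finitely many iterates does not affect $E$, so $\Prob(E\mid x_0,\dots,x_t)=\chi(x_t)$. Hence $\chi=P^t\chi\to\pi(\chi)$, and $\chi$ is constant. Then $E$ is independent of every $(x_0,\dots,x_t)$, and so of itself. Thus $\chi\equiv0$ or $\chi\equiv1$.

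Start the chain from $\pi$. Let $M_n=\max_{0\le T\le n}S_T(f)\ge0$, and let $M_n'$ be the same quantity for the sequence $x_1,x_2,\dots$. These variables are integrable and have the same law. Since $M_n\le M_{n+1}=\max\{0,f(x_0)+M_n'\}$,
\[
0=\E_\pi[M_n-M_n']\le\E_\pi\max\{-M_n',\,f(x_0)\}.
\]
The last integrand has absolute value at most $|f(x_0)|$. If $\chi\equiv1$, then $M_n'\to\infty$ almost surely, and dominated convergence gives $0\le\pi(f)=-\varepsilon$. This is false, so $\chi\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We may assume $\pi(\phi)=0$. Write $S_t=S_t(\phi)$ and $w(x)=1+\norm x$. Constants in $O(\cdot)$ do not depend on $x$, $t$, $T$ or $u$. Define
\[
g=\sum_{t\ge0}P^t\phi,\qquad q=\phi^2+2\phi\,Pg,\qquad h=\sum_{t\ge0}\big(P^tq-\pi(q)\big).
\]
By \eqref{eq:rate} with $k=1$, the functions $g$ and $Pg$ are $O(w)$. Hence $q=O(w^2)$, and by \eqref{eq:rate} with $k=2$, the functions $h$ and $Ph$ are $O(w^2)$. They solve
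\begin{equation}\label{eq:poisson}
g-Pg=\phi,\qquad h-Ph=q-\pi(q).
\end{equation}
Since $\pi(\phi P^t\phi)=O(\rho^t)$, we have
\[
\frac1T\E_\pi S_T^2=\pi(\phi^2)+2\sum_{t=1}^{T-1}\Big(1-\frac tT\Big)\pi(\phi P^t\phi)\longrightarrow\pi(q).
\]
So $s^2$ exists and equals $\pi(q)$.

\emph{An approximate eigenfunction.} For real $u$ with $|u|\le1$, put
\[
F_u=1+iug-\tfrac12u^2h,\qquad\zeta_u=e^{-s^2u^2/2},\qquad\Delta_u=e^{iu\phi}PF_u-\zeta_uF_u .
\]
Substituting $g=\phi+Pg$ gives
\[
\Delta_u=(e^{iu\phi}-1-iu\phi)+iu(e^{iu\phi}-1)Pg+\tfrac12u^2(h-e^{iu\phi}Ph)+(1-\zeta_u)F_u .
\]
Each of the four terms is $O(u^2w^2)$. As $u\to0$, \eqref{eq:poisson} shows that, pointwise,
\[
\Delta_u/u^2\longrightarrow-\tfrac12\phi^2-\phi\,Pg+\tfrac12(h-Ph)+\tfrac12s^2=0 .
\]
Since $\pi(w^2)<\infty$, dominated convergence gives $\pi(|\Delta_u|)=o(u^2)$.

\emph{Telescoping.} Fix $x$ and let $m_t=\E_x[e^{iuS_t}F_u(x_t)]$. By the Markov property, $m_{t+1}=\zeta_um_t+\E_x[e^{iuS_t}\Delta_u(x_t)]$. Using $0<\zeta_u\le1$, and then \eqref{eq:rate} with $k=2$, we obtain
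\[
|m_T-\zeta_u^TF_u(x)|\le\sum_{t<T}P^t|\Delta_u|(x)\le T\pi(|\Delta_u|)+O\big(u^2w(x)^2\big).
\]
Fix $\tau\in\R$, set $u=\tau/\sqrt T$ and let $T\to\infty$. The right side tends to $0$, while $\zeta_u^T=e^{-s^2\tau^2/2}$ and $F_u(x)\to1$. Moreover $|m_T-\E_xe^{iuS_T}|\le P^T|F_u-1|(x)=O(|u|w(x)^2)$. Therefore
\[
\E_xe^{i\tau S_T/\sqrt T}\longrightarrow e^{-s^2\tau^2/2}.
\]
Integrate over the initial distribution, using bounded convergence. L\'evy's continuity theorem, which turns pointwise convergence to a characteristic function into convergence in distribution, finishes the proof.
\end{proof}

\subsection{Recurrence Classification}

\begin{proof}[Proof of Corollary~\ref{cor:rec}]
If $\pi(A)>0$, Theorem~\ref{thm:lln} with $\phi=\one_A$ shows that, from every initial point, the chain almost surely visits $A$ infinitely often. If $\pi(A)=0$, invariance shows that $A$ is almost surely never visited from $\pi$-almost every point. So $\pi$ is a maximal irreducibility measure and the chain is Harris recurrent. Finally, $P^t(x,A)\to\pi(A)$ for all $x$ and $A$. This gives positivity and excludes a cycle of length two or more.
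\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
Under the stronger hypothesis, the first step in the proof of Lemma~\ref{lem:spread} holds with $\delta=\varepsilon\inf_{x,z\in B_r}p_x(z)$. The other two steps only enlarge the radius independently of $\varepsilon$, rescale the volume, and halve the probability. Hence $P(x,A)\ge c\vol(A\cap B_1)$ for some $c>0$, all $x\in B_1$ and all $A$. This is strong aperiodicity.

For the counterexample, let $d=1$ and let $I_n$ be the open interval of length $2^{-n}$ centered at the $n$-th rational number. The function $G=\sum_nn\one_{I_n}$ is integrable; redefine it as $0$ on the null set where it is infinite. Let $p$ be the probability density proportional to
\[
\frac{e^{-z^2}}{1+G(z)+G(-z)} .
\]
It is even, everywhere positive, and has finite variance. Every open interval contains infinitely many $I_n$, so $p$ has essential infimum $0$ on every open interval. Run SGDA with $V(x)=x$, $\gamma=1/2$ and noise of density $p$. All five assumptions hold with $\mu=L=1$ and $\lambda=0$, and $P(x,dy)=2p(x-2y)\,dy$.

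Suppose that $P(x,\cdot)\ge\nu$ for all $x\in C$, with $\nu(C)>0$. Then $\nu$ has a density, so $\vol(C)>0$. This density is at least some $2\varepsilon>0$ on a set $C'$ of positive volume. Thus, for each $x\in C$, we have $p(x-2y)\ge\varepsilon$ for almost every $y\in C'$. Let $X$ and $Y$ be independent and uniform on bounded subsets of $C$ and $C'$ of positive volume. Then $p(X-2Y)\ge\varepsilon$ almost surely. The density of $X-2Y$ is a convolution of two square-integrable functions, so it is continuous, and hence positive on some open interval. On that interval $p\ge\varepsilon$ almost everywhere, a contradiction.
\end{proof}

\end{document}
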